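# Quantizing Activation Changes in Deep Pipelines: The Exact Limit and an Algorithm that Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

AQ-SGD saves bandwidth in pipeline-parallel training by quantizing how the activations of each example change between epochs. We ask whether this is the best use of the bits, and determine the exact minimax error of tracking activations through a pipeline of private nonexpansive layers with drifting biases. In the limit of large width, a message of $R$ bits per coordinate is worth exactly as much as an uncompressed message that arrives with probability $1-4^{-R}$. This holds for every depth, number of epochs and schedule of rates. The lower bound covers arbitrary interactive protocols, even when each backward message has $o(d^2)$ bits at width $d$. AQ-SGD can miss the limit by a factor exponential in the depth, but attains it with a spherical code once its update is multiplied by one scalar. With any unbiased quantizer of bounded relative variance, the same damping gives non-convex training the leading term of uncompressed SGD. The remaining terms are polynomial in the depth, where previous bounds that account for error accumulation are exponential.

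## 1 Introduction

A model split across slowly connected machines must send activations across every cut. Direct quantization of these activations biases the gradient. Wang et al. [1] observed that fine-tuning revisits each example many times. Their algorithm, AQ-SGD, stores the last reconstruction of each activation at both ends of a link and quantizes only the change.

With several links, however, the change that one machine sees includes the quantization noise of all machines before it. The analysis in [1] is written out for two machines and sketched for more. Kong et al. [2] account for the accumulated error and obtain bounds exponential in the depth. Neither work gives a lower bound. A machine has many options besides requantizing: it can forward what it received, describe its own layer in advance, or use the backward pass to tell its predecessor what to send. This leaves two questions.

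- **Q1.** *How accurately can any protocol convey changing activations through a deep pipeline on a given bit budget?*
- **Q2.** *Can one train with a fixed quantizer without paying exponentially for depth?*

We answer both, for a pipeline with $K$ links.

**(Contribution 1)** We find the exact answer to Q1 for wide nonexpansive layers with drifting biases (Theorem 3.1). For example, suppose that the first activation follows a random walk and each link carries $R$ bits per coordinate per epoch. The least steady-state error equals that of an uncompressed pipeline that is
$$\tau=\frac{K}{4^R-1}$$
epochs out of date. The lower bound is the main technical result.

**(Contribution 2)** We show that AQ-SGD can need exponentially many steps in $K$, even with identity layers (Proposition 2.1). A damped version attains the limit of Theorem 3.1. The damping factor is the one used in DIANA [3, 4]. What is new is its optimality among all protocols.

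**(Contribution 3)** We answer Q2 positively, by applying the damped update in both directions (Theorem 3.2).

| Method | Leading term in $T$ steps | Cost of compression in $K$ | Per-example storage |
|---|---|---|---|
| AQ-SGD [1] | $N/\sqrt T$ | exponential (Proposition 2.1) | yes |
| Clapping-FC [2] | $T^{-1/3}$ | exponential bound | no |
| Clapping-FU [2] | $1/\sqrt T$ | exponential bound, lower order | no |
| Damped AQ-SGD | $1/\sqrt T$ | polynomial, lower order | yes |

*Table 1: Training guarantees with $N$ examples. Clapping-FU communicates without compression whenever it draws a fresh example.*

## 2 Overview and Problem Formulation

Machines $1,\dots,K+1$ form a line, and link $k$ joins machines $k$ and $k+1$.

**Problem Formulation.** To study Q1 we follow one example for $S$ epochs. Machine $k\le K$ privately holds a 1-Lipschitz map $a_k:\mathbb R^d\to\mathbb R^d$ with $a_k(0)=0$. One may think of the origins as the activations of an uncompressed warm-up pass.

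At the start of epoch $s$, machine $k$ privately learns $\theta_{k,s}$. These vectors are independent and uniform on the unit sphere. For given step lengths $c_{k,s}\ge0$, the true activations are
$$h_0^s=0,\qquad h_k^s=a_k(h_{k-1}^s)+\beta_k^s,\qquad \beta_k^s=\sum_{j\le s}c_{k,j}\theta_{k,j}.$$

In epoch $s$, machines $k=1,\dots,K$ in turn send a forward message with at most $2^{R_{k,s}d}$ possible values. Then machines $K+1,\dots,2$ in turn send a backward message with at most $2^B$ values. A message is any measurable function of the sender's knowledge and of public randomness. Memory and computation are unrestricted. After epoch $S$, the last machine outputs $y$. We want to compute
$$\mathcal D_d=\inf_{\text{protocols}}\ \sup_{a_1,\dots,a_K}\ \mathbb E\|y-h_K^S\|^2 .$$

**Difficulties in Undamped Quantization.** Call $Q$ an *$\omega$-quantizer* if $\mathbb EQ(v)=v$ and $\mathbb E\|Q(v)-v\|^2\le\omega\|v\|^2$ for all $v$. Each call uses fresh randomness. When a sender has computed an activation $u$, AQ-SGD updates the shared buffer by $m\leftarrow m+Q(u-m)$. All upstream noise is thus passed on, and new noise is added in proportion to it.

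**Proposition 2.1.** *Take one example, let the first machine output its weight vector $x$, let the intermediate layers be identities, and let the loss be $\frac12\|h_K\|^2$. Suppose that the variance bound of $Q$ is an equality with $\omega>0$, as for random sparsification, and put $\Gamma=(1+\omega)^K-1$. Run AQ-SGD from $x_1\neq0$ with constant step size $\gamma>0$, an uncompressed first forward pass, and any unbiased backward pass. Then either $\mathbb E\|x_t\|^2\to\infty$, or $\mathbb E\|x_t\|^2\ge\frac12\|x_1\|^2$ for all $t\le\sqrt\Gamma/4$.*

The proof is in Appendix C.

**Notation.**

- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\mathsf N_v$ is the Gaussian law $N(0,vI/d)$ on $\mathbb R^d$.
- $W_2$ is the quadratic Wasserstein distance.
- Entropy, mutual information and KL divergence are in nats.
- $\lesssim$ hides only absolute constants.

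## 3 Damped AQ-SGD: Algorithm and Theoretical Analysis

### 3.1 The Algorithm

Put $p=1/(1+\omega)$ and replace the buffer update by
$$m\leftarrow m+C(u-m),\qquad C=pQ. \tag{3.1}$$
Then $\mathbb EC(v)=pv$ and $\mathbb E\|C(v)\|^2\le p\|v\|^2$. For every point $h$ it follows that
$$\begin{aligned}\mathbb E\|m+C(u-m)-h\|^2&\le\|m-h\|^2+2p\langle m-h,u-m\rangle+p\|u-m\|^2\\&=(1-p)\|m-h\|^2+p\|u-h\|^2 .\end{aligned}\tag{3.2}$$
This is the one-step inequality of DIANA [3, 4]. Its right side is the error of a link that delivers $u$ exactly with probability $p$ and otherwise keeps $m$.

For training, let $f=\frac1N\sum_\xi f_\xi$ and $x=(x^{(1)},\dots,x^{(K+1)})$. The layers now have weights, may depend on $\xi$, and may have different widths:
$$h_0=0,\qquad h_k=a_k(h_{k-1},x^{(k)}),\qquad f_\xi(x)=h_{K+1}\in\mathbb R .$$
The exact backward signals are $b_{K+1}=1$ and $b_{k-1}=\partial_1a_k(h_{k-1},x^{(k)})^\top b_k$.

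> **Algorithm 1 (Damped AQ-SGD).** Both ends of link $k$ store buffers $m_k(\xi)$ and $n_k(\xi)$. Set $m_0=0$ and $n_{K+1}=1$. For $t=1,\dots,T$:
>
> 1. Draw $\xi_t$ uniformly and independently, and load its buffers.
> 2. For $k=1,\dots,K$: $\;m_k\leftarrow m_k+pQ\big(a_k(m_{k-1},x_t^{(k)})-m_k\big)$.
> 3. For $k=K,\dots,1$: $\;n_k\leftarrow n_k+pQ\big(\partial_1a_{k+1}(m_k,x_t^{(k+1)})^\top n_{k+1}-n_k\big)$.
> 4. Set $x_{t+1}=x_t-\gamma\hat g_t$, where $\hat g_t^{(k)}=\partial_2a_k(m_{k-1},x_t^{(k)})^\top n_k$.

### 3.2 Exact Optimality

Declare each pair $(k,s)$ *open* independently with probability $p_{k,s}=1-4^{-R_{k,s}}$. Let $\pi_{k,s}$ be the probability that there are no epochs $s\le s_k\le\dots\le s_K\le S$ with every $(i,s_i)$ open. If only open messages were delivered, this would be the probability that a change made at machine $k$ in epoch $s$ fails to reach the last machine.

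**Theorem 3.1.** *Fix $K$, $S$, the step lengths and the rates, and let $0\le B=o(d^2)$. Then*
$$\lim_{d\to\infty}\mathcal D_d=\sum_{k=1}^K\sum_{s=1}^S c_{k,s}^2\,\pi_{k,s}.$$
*The damped rule (3.1) with a random spherical code attains this limit, uniformly over the layers and without backward messages. The lower bound already holds on average when the layers are independent uniformly random rotations.*

The proof is in Appendix A. The lower bound has to combine the losses of all the links, so we argue by induction along the line. A bound on each machine's estimation error is too weak for this induction. A machine might know its input up to sign, have no useful estimate of it, and still send the image of that direction ahead of time.

We therefore prove more: the receiver cannot even name a subspace of dimension $o(d)$ that is closer to the activation than the theorem allows. This lets us split a machine's input into orthogonal pieces, according to the epoch in which each piece first falls into a known small subspace. Before that epoch, the piece could point in many directions. The transcript reveals too little about a rotation to predict its action on all of them. The rotated piece thus behaves like a fresh Gaussian vector, and sequential rate–distortion theory applies.

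### 3.3 Convergence of Training

**Assumptions.** The layers are continuously differentiable, and $\bar K=K+1$.

- **(A1: Layers)** For $k\le K$ we have $\|\partial_1a_k\|,\|\partial_2a_k\|\le1$. For $k\le K+1$ and all $\xi,x$, the map $(h,w)\mapsto Da_k(h,w)^\top b_k(\xi,x)$ is $H$-Lipschitz.
- **(A2: Objective)** $\nabla f$ is $L_f$-Lipschitz, $f(x_1)-\inf f\le\Delta_f$, and $\mathbb E_\xi\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
- **(A3: Initial buffers)** For all $k$ and $\xi$, $\|m_k(\xi)-h_k(\xi,x_1)\|\le\bar K^{1/2}\rho$ and $\|n_k(\xi)-b_k(\xi,x_1)\|\le H\bar K^{3/2}\rho$.

Under A1 the chain rule gives each $f_\xi$ the smoothness constant $L=H\bar K^2$. Any bounded Jacobians can be normalized as in A1 by rescaling the activations. This preserves the class of $\omega$-quantizers and moves the network's own expansion into $H$. An exact warm-up at $x_1$ gives $\rho=0$, and zero buffers give a finite $\rho$.

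**Theorem 3.2.** *Assume A1–A3, and let $Q$ be an $\omega$-quantizer for any $\omega>0$. Put $\tau=K\omega$ and $\Lambda=6(\tau+\sqrt\tau)L$. If $\gamma\le\min\{1/(6L_f),1/(25N\Lambda)\}$, then Algorithm 1 satisfies*
$$\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{\Delta_f}{\gamma T}+\gamma L_f\sigma^2+N\Lambda^2\Big(\gamma^2\sigma^2+\frac{\rho^2}T\Big).$$
*For the best such $\gamma$, the right side is*
$$\lesssim\sqrt{\frac{L_f\Delta_f\sigma^2}T}+\Big(\frac{\sqrt N\Lambda\sigma\Delta_f}T\Big)^{2/3}+\frac{(L_f+N\Lambda)\Delta_f+N\Lambda^2\rho^2}T .$$

The proof is in Appendix B. The first term is the bound for uncompressed SGD. On the example of Proposition 2.1 with an exact warm-up, the theorem gives $O(K^3/T)$ for fixed $\omega$.

**Tightness.** The factor $\tau+\sqrt\tau$ converts drift per visit into activation error. Section 4 shows that no protocol improves this factor by more than a constant.

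**Biased compressors.** Suppose that $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$, as assumed in [2]. A shared uniformly random orthogonal matrix $O$ removes the bias, as in [5]. Let $z=O^\top\mathcal C(Ov/\|v\|)$. By symmetry, $\mathbb Ez=\kappa v/\|v\|$ and $\mathbb E\|z\|^2=\nu$ for constants with $2\kappa-\nu\ge\delta$. Since $\kappa^2\ge\nu(2\kappa-\nu)\ge\nu\delta$, the map $v\mapsto\|v\|z/\kappa$ is a $(1/\delta-1)$-quantizer. Theorem 3.2 therefore covers these compressors at the cost of a rotation and one extra scalar per message.

## 4 Evaluation

We evaluate the formula of Theorem 3.1 at a common rate $R>0$. All numbers are computed from closed forms.

Put $p=1-4^{-R}$, $\omega=1/(4^R-1)$ and $\tau=K\omega$. Let $Z$ count the failures before the $K$-th success in Bernoulli$(p)$ trials. Then
$$\pi_{1,s}=\Pr(Z>S-s),\qquad \mathbb EZ=\tau,\qquad \mathbb EZ^2=\tau(1+\omega)+\tau^2\le\tau+2\tau^2 .$$

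**A fixed input.** Let $c_{1,1}=1$ and let all other steps vanish. The optimal error is $\Pr(Z\ge S)$. In one epoch this is $1-(1-4^{-R})^K$, so constant accuracy takes $\frac12\log_2K+O(1)$ bits per coordinate. For fixed $R$ and large $K$, the error stays near 1 until about epoch $\tau$. By then each link has carried $KR/(4^R-1)$ bits per coordinate. Spreading a budget over epochs thus costs nothing on one link, but can raise the cost from logarithmic to linear in the depth.

**Steady drift.** Suppose that $h_1^s=s\delta\theta$ for a uniform unit vector $\theta$. The first machine learns the final input in epoch 1, so the preceding case bounds the limiting error at epoch $S$ from below by $S^2\delta^2\Pr(Z\ge S)$. The Paley–Zygmund inequality gives $\Pr(Z\ge\tau/2)\ge\tau/(4+8\tau)$. At $S=\lceil\tau/2\rceil$, every protocol therefore has root-mean-square error $\gtrsim(\tau+\sqrt\tau)\delta$. This matches Lemma B.1.

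**Random-walk drift.** Let $c_{1,s}=1$ for all $s$, with no other drift. The optimal error is $\mathbb E\min(Z,S)$, which tends to $\tau$.

For comparison, take the undamped rule with identity layers and relative variance exactly $\omega<1$. Its steady-state errors satisfy $V_k=V_{k-1}+\omega(1+V_{k-1}+V_k)$, because the new step, the current upstream error and the previous error are uncorrelated. Hence $V_K=\frac12\big[\big(\frac{1+\omega}{1-\omega}\big)^K-1\big]$.

| Bits $R$ | 8 machines, optimal | 8 machines, undamped | 64 machines, optimal | 64 machines, undamped |
|---|---|---|---|---|
| 1 | 2.33 | 63.5 | 21 | $4.6\times10^{18}$ |
| 2 | 0.47 | 0.77 | 4.2 | $2.3\times10^3$ |
| 4 | 0.027 | 0.028 | 0.25 | 0.32 |

*Table 2: Steady-state squared error with ideal quantizers. With 8 machines and 2–4 bits, the setting of [1], the undamped rule is within a factor of two of the limit.*

## 5 Related Work

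**Compression in pipelines.** The per-example buffers are due to [1]. Clapping [2] removes them by reusing examples in consecutive steps, and applies error feedback in both directions. SplitLite [6] keeps per-example buffers in both directions at one cut. Our damping factor and inequality (3.2) come from data-parallel training [3, 4].

**Sequential source coding.** For $K=1$, Theorem 3.1 is the spherical analogue of the known optimality of predictive coding for Gauss–Markov sources; see Khina et al. [7] and the references there. Lemma A.1 adapts their entropy-power induction to approximately Gaussian increments with adaptively chosen variances.

**Cascades.** Domanovitz et al. [8] relay one source over Gaussian channels with feedback. Their linear scheme is the analogue of (3.1), and it has the same error recursion as our fixed-input case. Their results are achievability bounds for relays that hold no private maps. On our noiseless links such relays could simply forward bits, so the loss with depth has a different cause. Cuff, Su and El Gamal [9] and Yang, Grover and Kar [10] give inner and outer bounds for lossy computation of Gaussian sums over cascades and trees.

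**Chains of matrices.** The closest lower bound we know is by Langberg et al. [11]. They determine, up to constants, the number of rounds needed to multiply a vector exactly by a chain of matrices over $\mathbb F_2$ held along a line. They also induct along the line, using min-entropy. Theorem 3.1 treats approximate computation over the reals and gives the exact error for every schedule of rates.

## 6 Conclusion

In the tracking model, quantizing activation changes is exactly optimal once the update is damped. Other coding strategies and backward messages of $o(d^2)$ bits give no gain at large width. The same damping removes the exponential cost of depth from compressed training.

## A Proof of the Main Theorem

By scaling, assume $\sum_{k,s}c_{k,s}\le1$. All true activations then lie in the unit ball. Write $X_k=h_k^S$, $q_{k,s}=4^{-R_{k,s}}$ and $w_k^s=\sum_{j>s}c_{k,j}^2$. For $0\le s\le S$ define
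$$D_k^s=\sum_{i\le k}\sum_{j\le S}c_{i,j}^2\Pr\big(\text{no } j\le s_i\le\dots\le s_k\le s\text{ has every }(l,s_l)\text{ open}\big).$$
The claimed limit is $D_K^S$. Conditioning on whether $(k,s)$ is open gives
$$D_k^s=q_{k,s}D_k^{s-1}+p_{k,s}(D_{k-1}^s+w_k^s),\qquad D_k^0=D_{k-1}^0+w_k^0,\qquad D_0^s=0. \tag{A.1}$$

### A.1 The upper bound

At rate $0$, send nothing. For each message of rate $R>0$, draw $\lfloor2^{Rd}/d^2\rfloor$ fresh public uniform unit vectors. To encode $v\ne0$, let $z$ be the one that maximizes $\langle z,v\rangle$.

By symmetry, $\mathbb Ez=\kappa v/\|v\|$ for a constant $\kappa$. For a unit vector $e$ and $0<r<1$, the cap $\{\langle z,e\rangle\ge r\}$ has measure $(1-r^2)^{d/2+o(d)}$. Hence $\kappa^2\to1-4^{-R}$.

Round $\|v\|$ independently and without bias to an adjacent multiple $\varrho$ of $1/d$. Set $C(v)=\kappa\varrho z$ and $C(0)=0$. Then
$$\mathbb EC(v)=\kappa^2v,\qquad\mathbb E\|C(v)\|^2\le\kappa^2\|v\|^2+d^{-2},\qquad\|C(v)\|\le\|v\|+1 .$$
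Thus (3.2) holds with $p=\kappa^2$ and an additive error $d^{-2}$.

Run $m_k^s=m_k^{s-1}+C(u_k^s-m_k^{s-1})$, where $u_k^s=a_k(m_{k-1}^s)+\beta_k^s$ and $m_k^0=m_0^s=0$. By the last bound on $C$, all these vectors are bounded in terms of $K$ and $S$. So $\varrho$ takes $O(d)$ values, and the messages fit the budget for large $d$.

Let $e_k^s=\mathbb E\|m_k^s-X_k\|^2$. In
$$u_k^s-X_k=\big[a_k(m_{k-1}^s)-a_k(X_{k-1})\big]-\big[\beta_k^S-\beta_k^s\big],$$
the second bracket is centered and independent of the first. Apply (3.2) conditionally on all the $\theta$'s and all earlier messages and codebooks. This gives
$$e_k^s\le q_{k,s}e_k^{s-1}+p_{k,s}(e_{k-1}^s+w_k^s)+o(1).$$
Likewise $e_k^0\le e_{k-1}^0+w_k^0$. Comparison with (A.1) gives $e_K^S\le D_K^S+o(1)$, uniformly over the layers. ∎

### A.2 Two auxiliary results

All $\sigma$-fields below are generated by random elements of standard Borel spaces. Conditional laws therefore exist, and optimal couplings can be chosen measurably [14, Chapter 5].

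The first lemma bounds how well a sum can be described when its terms arrive over time.

**Lemma A.1.** *Fix $n$ and let $d\to\infty$. Let $\mathcal H_0\subset\mathcal A_0\subset\dots\subset\mathcal A_n$ be $\sigma$-fields. Suppose that for each $s\le n$:*

- *$v_s\in[0,1]$ is $\mathcal A_{s-1}$-measurable;*
- *$\psi_s\in\mathbb R^d$ is $\mathcal A_s$-measurable, and $\mathbb EW_2^2\big(\mathrm{Law}(\psi_s\mid\mathcal A_{s-1}),\mathsf N_{v_s}\big)=o(1)$;*
- *$M_s$ is $\mathcal A_s$-measurable and has at most $2^{(R_s+o(1))d}$ values.*

*Then every $y$ that is measurable with respect to $\mathcal H_0\vee\sigma(M_1,\dots,M_n)$ satisfies*
$$\mathbb E\Big\|\sum_s\psi_s-y\Big\|^2\ge\sum_s\mathbb Ev_s\prod_{j=s}^n4^{-R_j}-o(1).$$

*Proof.* Round $v_s$ up to $\bar v_s\in\{1/d,2/d,\dots,1\}$. This moves $\mathsf N_{v_s}$ by at most $d^{-1/2}$ in $W_2$.

Realize the conditional optimal couplings using fresh independent uniform variables $\zeta_s$. We obtain vectors $G_s$, measurable with respect to $\mathcal A_s\vee\sigma(\zeta_s)$, with $\mathbb E\|G_s-\psi_s\|^2=o(1)$. Given $\mathcal A_{s-1}$ and $\zeta_1,\dots,\zeta_{s-1}$, the law of $G_s$ is $\mathsf N_{\bar v_s}$. Put $\bar G_s=G_1+\dots+G_s$ and $\mathcal H_s=\mathcal H_0\vee\sigma(\bar v_j,M_j:j\le s)$.

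With $\mathrm h$ denoting differential entropy, define
$$\Phi(G\mid\mathcal H)=\mathbb E\Big[\frac d{2\pi e}\exp\Big(\frac2d\,\mathrm h\big(\mathrm{Law}(G\mid\mathcal H)\big)\Big)\Big],\qquad\Phi(0\mid\mathcal H)=0 .$$
We use three facts.

1. If $y$ is $\mathcal H$-measurable, then $\Phi(G\mid\mathcal H)\le\mathbb E\|G-y\|^2$, because Gaussians maximize entropy.
2. Revealing a variable with $J$ values lowers the conditional entropy by at most $\ln J$ on average. By Jensen's inequality, applied given $\mathcal H$, the new value of $\Phi$ is at least $J^{-2/d}$ times the old one.
3. Given $\mathcal H_{s-1}$ and $\bar v_s$, the Gaussian $G_s$ is independent of $\bar G_{s-1}$. By the entropy power inequality, adding it raises $\Phi$ by at least $\mathbb E\bar v_s$.

Reveal $\bar v_s$, add $G_s$, and then reveal $M_s$. This gives
$$\Phi(\bar G_s\mid\mathcal H_s)\ge4^{-R_s-o(1)}\big(d^{-2/d}\,\Phi(\bar G_{s-1}\mid\mathcal H_{s-1})+\mathbb Ev_s\big).$$
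Iterate and apply fact 1. The triangle inequality in $L^2$ then replaces $\bar G_n$ by $\sum_s\psi_s$. ∎

The second lemma uses a transportation inequality. For $n\ge3$, any law $\mu$ on $SO(n)$ has a coupling $(U,U')$ with Haar measure such that
$$\mathbb E\|U-U'\|_F^2\le\frac8{n-2}\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar}). \tag{A.2}$$
Indeed, $SO(n)$ with the Frobenius Riemannian metric has Ricci curvature $(n-2)/4$ [13]. Curvature at least $\kappa>0$ implies $W_2^2\le2\,\mathrm{KL}/\kappa$ for the geodesic distance [12], which dominates the Frobenius distance.

We also need a comparison of spheres with Gaussians. If $G\sim\mathsf N_1$ and $P$ is an orthogonal projector of rank at least $d-r>0$, then
$$\mathbb E\Big\|G-\frac{PG}{\|PG\|}\Big\|^2\le\frac rd+\mathbb E\big(\|PG\|^2-1\big)^2\le\frac{2(r+1)}d. \tag{A.3}$$

**Lemma A.2.** *Let $U$ be Haar distributed on $SO(d)$, and let $A$ be conditionally independent of $U$ given a $\sigma$-field $\mathcal T$. Let $V$ be a $\mathcal T$-measurable subspace of dimension at most $r\le d-3$, and put $\mathcal F=\mathcal T\vee\sigma(U|_V)$. Let $\Delta$ be $\mathcal T\vee\sigma(A)$-measurable, with*
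$$\Delta\perp V,\qquad\|\Delta\|\le1,\qquad\mathbb E[\Delta\Delta^\top\mid\mathcal T]\preceq\lambda I .$$
*Then*
$$\mathbb EW_2^2\big(\mathrm{Law}(U\Delta\mid\mathcal F,A),\mathsf N_{\|\Delta\|^2}\big)\le\frac{16\lambda\,I(U;\mathcal T)}{d-r-2}+\frac{4(r+1)}d .$$

*Proof.* Let $\mu=\mathrm{Law}(U\mid\mathcal F)$, and let $\mu_0$ be Haar measure conditioned on the same restriction to $V$. The chain rule for KL divergence, applied given $\mathcal T$, shows that
$$\mathbb E\,\mathrm{KL}(\mu\|\mu_0)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid\mathcal T)\,\|\,\mathrm{Haar}\big)=I(U;\mathcal T).$$
The law $\mu_0$ is Haar measure on an isometric copy of $SO(d-\dim V)$. Using fresh randomness, draw $U'$ from the coupling (A.2) of $\mu$ and $\mu_0$, given $\mathcal F$ and $U$.

Given $\mathcal F$, the pair $(U,U')$ is independent of $A$, and $A$ has the same law as it has given $\mathcal T$. Therefore
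$$\mathbb E\|(U-U')\Delta\|^2\le\lambda\,\mathbb E\|U-U'\|_F^2\le\frac{8\lambda\,I(U;\mathcal T)}{d-r-2}.$$
Given $\mathcal F$ and $A$, the vector $U'\Delta$ is uniform on the sphere of radius $\|\Delta\|$ in $(UV)^\perp$. Now apply (A.3) and the triangle inequality. ∎

### A.3 The lower bound

Let $a_k(h)=U_kh$, with independent Haar matrices $U_k\in SO(d)$. The *data* of machine $k$ are $U_k,\theta_{k,1},\dots,\theta_{k,S}$. By fixing the protocol's randomness, it suffices to consider a sequence of deterministic protocols, one for each $d$.

Let $M_k^s$ be the forward message on link $k$ in epoch $s$. Let $\mathcal G_k^s$ be generated by $M_k^1,\dots,M_k^s$ and the data of all machines after $k$.

**Lemma A.3.** *Let $0\le k\le K$ and $0\le n\le S$. Every $\mathcal G_k^n$-measurable orthogonal projector $P$ whose rank is at most a deterministic $r=o(d)$ satisfies*
$$\mathbb E\|X_k-PX_k\|^2\ge D_k^n-o(1).$$

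*Proof.* We induct on $k$. The case $k=0$ is trivial, and we regard link 0 as silent.

Fix $k\ge1$ and $n$. Write $U=U_k$, $\theta_s=\theta_{k,s}$ and $X=X_{k-1}$. Let $A$ be the data of the machines before $k$, so that $X$ is a function of $A$. Let $\mathcal H_0$ be generated by the data of the machines after $k$.

*Step 1: the transcript.* Let $\Pi_s$ list all messages on link $k-1$ and all forward messages on link $k$, in epochs $1,\dots,s$. Put $\mathcal T_s=\mathcal H_0\vee\sigma(\Pi_s)$.

Given $\mathcal H_0$, the backward messages on link $k$ are functions of the forward ones. So $\Pi_s$ is the transcript of a deterministic two-party protocol with independent inputs $A$ and $(U,\theta_1,\dots,\theta_S)$. The inputs that produce a given transcript form a product set. This gives the first two of the following facts.

- **(a)** Given $\mathcal T_s$, the two inputs are independent.
- **(b)** The law of $A$ given $\mathcal T_s$ is determined by $\mathcal T_{s-1}$ and $M_{k-1}^s$, since the rest of epoch $s$ is spoken by the second party. Moreover, $M_{k-1}^s$ is a function of $A$ and $\Pi_{s-1}$.
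- **(c)** $\mathcal T_s\subset\mathcal G_{k-1}^s$, since machines $k,\dots,K+1$ can be simulated from their data and the forward messages on link $k-1$.
- **(d)** $I(U;\mathcal T_s,\theta_1,\dots,\theta_s)=O(d+B)$, since $U$ is independent of $(\mathcal H_0,\theta_1,\dots,\theta_s)$ and $\Pi_s$ has $2^{O(d+B)}$ values.

*Step 2: splitting the input by epoch.* Put $\lambda=(d+B)^{-1/2}$. Since $B=o(d^2)$,
$$1/\lambda=o(d),\qquad\lambda(d+B)=o(d). \tag{A.4}$$
Set $Y_0=X$. For $s=1,\dots,n$, let $\Sigma_s=\mathbb E[Y_{s-1}Y_{s-1}^\top\mid\mathcal T_s]$. Let $P_s$ project onto the eigenspaces of $\Sigma_s$ with eigenvalue above $\lambda$, and put
$$\Delta_s=P_sY_{s-1},\qquad Y_s=Y_{s-1}-\Delta_s .$$
Finally put $\Delta_{n+1}=Y_n$. Let $V_s$ be the sum of the ranges of $P_1,\dots,P_s$, with $V_0=\{0\}$. It is $\mathcal T_s$-measurable. Since $\operatorname{tr}\Sigma_s\le1$, we have $\dim V_s\le S/\lambda=o(d)$.

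Inductively $Y_{s-1}\perp V_{s-1}$, so $\Sigma_s$ vanishes on $V_{s-1}$ and the range of $P_s$ is orthogonal to $V_{s-1}$. Thus $Y_s$ is the projection of $X$ onto $V_s^\perp$, and $\|\Delta_s\|^2=\|Y_{s-1}\|^2-\|Y_s\|^2$. By (c) and the induction hypothesis,
$$\mathbb E\|Y_s\|^2\ge D_{k-1}^s-o(1),\qquad0\le s\le n. \tag{A.5}$$

By (b), each $\Delta_s$ with $s\le n+1$ is $\mathcal T_{s-1}\vee\sigma(A)$-measurable. It is also orthogonal to $V_{s-1}$. For $1\le s\le n$, the choice of $P_s$ gives
$$\mathbb E[Y_sY_s^\top\mid\mathcal T_s]=(I-P_s)\Sigma_s(I-P_s)\preceq\lambda I,\qquad\mathbb E[\Delta_s\Delta_s^\top\mid\mathcal T_s]=P_s\Sigma_sP_s\preceq\Sigma_s .$$
Since $X$ is rotation invariant and independent of $\mathcal T_0$, we also have $\mathbb E[Y_0Y_0^\top\mid\mathcal T_0]\preceq I/d\preceq\lambda I$ for large $d$. The tower property now yields
$$\mathbb E[\Delta_s\Delta_s^\top\mid\mathcal T_{s-1}]\preceq\mathbb E[Y_{s-1}Y_{s-1}^\top\mid\mathcal T_{s-1}]\preceq\lambda I,\qquad1\le s\le n+1. \tag{A.6}$$

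*Step 3: the rotated pieces are nearly Gaussian.* Put $\eta_s=c_{k,s}\theta_s$ for $s\le n$, and $\eta_{n+1}=\sum_{j>n}c_{k,j}\theta_j$. Define
$$\psi_s=U\Delta_s+\eta_s,\qquad v_s=\|\Delta_s\|^2+\mathbb E\|\eta_s\|^2\le1 .$$
Then $\sum_{s\le n+1}\psi_s=X_k$. For $0\le s\le n$ let
$$\mathcal A_s=\mathcal T_s\vee\sigma(A,\theta_1,\dots,\theta_s,U|_{V_s}),$$
and let $\mathcal A_{n+1}$ be generated by all data. These $\sigma$-fields increase. The vector $\psi_s$ is $\mathcal A_s$-measurable, and $v_s$ is $\mathcal A_{s-1}$-measurable.

Apply Lemma A.2 with $\mathcal T=\mathcal T_{s-1}\vee\sigma(\theta_1,\dots,\theta_{s-1})$, $V=V_{s-1}$ and $\Delta=\Delta_s$. By (a), revealing these $\theta$'s preserves both (A.6) and the conditional independence of $A$ and $U$. By (d) and (A.4), the resulting bound is $o(1)$.

The vector $\eta_s$ is independent of $(\mathcal A_{s-1},U)$, since it involves only increments from epoch $s$ onward. By (A.3) with $r=0$, its law is within $o(1)$ of $\mathsf N_{\mathbb E\|\eta_s\|^2}$ in $W_2$. Since $W_2$ is subadditive under convolution,
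$$\mathbb EW_2^2\big(\mathrm{Law}(\psi_s\mid\mathcal A_{s-1}),\mathsf N_{v_s}\big)=o(1).$$

*Step 4: closing the induction.* We may assume that the rank bound $r$ for $P$ is at least 1. The unit ball of the range of $P$ has an $(r/d)$-net, chosen as a function of $P$, with at most $(3d/r)^r=2^{o(d)}$ points. Let $y$ be the net point nearest to $PX_k$.

Apply Lemma A.1 with $n+1$ terms. The first $n$ messages are $M_k^1,\dots,M_k^n$. The last is the index of $y$, which has rate $0$. Write $\alpha_s=\prod_{j=s}^nq_{k,j}$, with $\alpha_{n+1}=1$. Since $\|y-PX_k\|=o(1)$, we obtain
$$\mathbb E\|X_k-PX_k\|^2\ge\sum_{s=1}^{n+1}\alpha_s\,\mathbb Ev_s-o(1).$$

Put $u_s=\mathbb E\|Y_s\|^2+w_k^s$. Then $\mathbb Ev_s=u_{s-1}-u_s$ for $s\le n$, and $\mathbb Ev_{n+1}=u_n$. Summation by parts gives
$$\sum_{s=1}^{n+1}\alpha_s\,\mathbb Ev_s=\alpha_1u_0+\sum_{s=1}^np_{k,s}\,\alpha_{s+1}u_s .$$
All coefficients are nonnegative, and $u_s\ge D_{k-1}^s+w_k^s-o(1)$ by (A.5). With $D_{k-1}^s+w_k^s$ in place of $u_s$, the right side is exactly the unrolled recursion (A.1) for $D_k^n$. ∎

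*Proof of Theorem 3.1.* The upper bound was proved in A.1. For the lower bound, the output $y$ is $\mathcal G_K^S$-measurable. Let $P$ project onto its span. Then $\|X_K-y\|\ge\|X_K-PX_K\|$, so Lemma A.3 bounds the average error over the rotations from below by $D_K^S-o(1)$. The worst case over layers is at least this average. ∎

## B Proof of Theorem 3.2

Write $q=1-p$, so that $q/p=\omega$, and put $\chi=\tau+\sqrt\tau$.

**Lemma B.1.** *Let $\delta,\epsilon\ge0$. If nonnegative numbers satisfy $u_0=0$ and $u_k^2\le q(u_k+\delta)^2+p(u_{k-1}+\epsilon)^2$ for $1\le k\le K$, then $\max_ku_k\le2K\epsilon+2\chi\delta$.*

*Proof.* Let $u=\max_k u_k$ and $\kappa=\omega(2u\delta+\delta^2)$. Rearranging the hypothesis gives $u_k^2\le(u_{k-1}+\epsilon)^2+\kappa$. By induction, $u_k\le k\epsilon+\sqrt{k\kappa}$. Finally,
$$\sqrt{K\kappa}\le\sqrt{2\tau u\delta}+\sqrt\tau\,\delta\le u/2+\chi\delta .\qquad∎$$

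For a random sequence $z$, put $\|z\|_T=(\sum_{t\le T}\mathbb E\|z_t\|^2)^{1/2}$. All such norms below are finite, since the updates have linear growth. Let $g_t=\nabla f_{\xi_t}(x_t)$. Let $z_t^\xi=x_t-x_{t'}$, where $t'$ is the last visit to $\xi$ before step $t$, or $t'=1$ if there is none. Put $z_t=z_t^{\xi_t}$ and
$$\mathcal E=\|\hat g-g\|_T,\qquad G=\|\nabla f(x)\|_T,\qquad W=\|z\|_T .$$

**Lemma B.2.** $\mathcal E\le\Lambda(W+\sqrt N\rho)$.

*Proof.* Compare two weight vectors $x$ and $x'$. By A1,
$$\|h_{k-1}-h_{k-1}'\|+\|x^{(k)}-x'^{(k)}\|\le\sum_{i\le k}\|x^{(i)}-x'^{(i)}\|\le\bar K^{1/2}\|x-x'\| .$$
Each backward step therefore adds at most $H\bar K^{1/2}\|x-x'\|$ to the difference of the signals. So $h_k$ is $\bar K^{1/2}$-Lipschitz in $x$ for $k\le K$, while $b_k$ and each gradient block are $H\bar K^{3/2}$-Lipschitz. This also gives the constant $L$.

Let $F_k=\|m_k-h_k\|_T$ and $B_k=\|n_k-b_k\|_T$, evaluated on $\xi_t$ after the buffer updates of step $t$. Thus $F_0=B_{K+1}=0$. Put $\delta=W+\sqrt N\rho$.

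Before its update, a buffer's error is at most its error after the previous visit plus the drift since that visit. Each step is the previous visit of at most one other step. There are at most $N$ first visits, and A3 covers those. So the errors before the update have $\|\cdot\|_T$-norms at most $F_k+\bar K^{1/2}\delta$ and $B_k+H\bar K^{3/2}\delta$.

Summing (3.2) over $t$ and using A1, we get
$$F_k^2\le q(F_k+\bar K^{1/2}\delta)^2+pF_{k-1}^2,\qquad B_k^2\le q(B_k+H\bar K^{3/2}\delta)^2+p(B_{k+1}+HF_k)^2 .$$
Lemma B.1 gives $F_k\le F:=2\chi\bar K^{1/2}\delta$. Applied in reverse order, it gives $B_k\le2KHF+2\chi H\bar K^{3/2}\delta$.

Block $k$ of $\hat g-g$ has norm at most $B_k+HF_{k-1}\le6\chi H\bar K^{3/2}\delta$. There are $\bar K$ blocks, so $\mathcal E\le6\chi H\bar K^2\delta=\Lambda\delta$. ∎

**Lemma B.3.** $W\le5\gamma N(G+\mathcal E)+3\gamma\sigma\sqrt{NT}$.

*Proof.* Let $\mathbb E_t$ condition on everything before step $t$. Put $\bar z_t=\frac1N\sum_\xi z_t^\xi$ and $\Psi_t=\frac1N\sum_\xi\|z_t^\xi\|^2=\mathbb E_t\|z_t\|^2$. Since $z_{t+1}^\xi=z_t^\xi\mathbf 1_{\xi\ne\xi_t}-\gamma\hat g_t$,
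$$\Psi_{t+1}=\Psi_t-\|z_t\|^2/N-2\gamma\langle\bar z_t-z_t/N,\hat g_t\rangle+\gamma^2\|\hat g_t\|^2 .$$
Take expectations and sum. We have $\Psi_1=0$, $\|\bar z\|_T\le W$ and $\|(\mathbb E_t\hat g_t)_t\|_T\le G+\mathcal E$. Hence
$$W^2\le2\gamma W\big(N(G+\mathcal E)+\|\hat g\|_T\big)+N\gamma^2\|\hat g\|_T^2 .$$
It follows that $W\le2\gamma N(G+\mathcal E)+3\gamma\sqrt N\|\hat g\|_T$. Now use $\|\hat g\|_T\le G+\mathcal E+\sigma\sqrt T$. ∎

*Proof of Theorem 3.2.* Since $5\gamma N\Lambda\le1/5$, Lemmas B.2 and B.3 give
$$\mathcal E\le\tfrac14G+\tfrac54\Lambda\sqrt N\big(3\gamma\sigma\sqrt T+\rho\big).$$
Therefore $\mathcal E^2\le G^2/8+O\big(N\Lambda^2(\gamma^2\sigma^2T+\rho^2)\big)$. Smoothness of $f$, summed over the steps, gives
$$\frac{G^2-\mathcal E^2}2\le\sum_t\mathbb E\langle\nabla f(x_t),\hat g_t\rangle\le\frac{\Delta_f}\gamma+\frac{3\gamma L_f}2\big(G^2+\mathcal E^2+\sigma^2T\big).$$
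Since $\gamma L_f\le1/6$, this implies $G^2/4\le\Delta_f/\gamma+\frac32\gamma L_f\sigma^2T+\frac34\mathcal E^2$. Substituting the bound on $\mathcal E^2$ proves the first claim.

For the second, take $\gamma$ to be the smallest of its two upper limits, $(\Delta_f/(L_f\sigma^2T))^{1/2}$ and $(\Delta_f/(N\Lambda^2\sigma^2T))^{1/3}$. ∎

## C Proof of Proposition 2.1

Let $e_k^t=m_k^t-x_t$, $V_k^t=\mathbb E\|e_k^t\|^2$ and $J_t=\mathbb E\|\hat g_t\|^2$. By unbiasedness, $x_t,m_1^t,\dots,m_K^t,\hat g_t$ is a martingale given the past.

For $t\ge2$, link $k$ quantizes $e_{k-1}^t-(\gamma\hat g_{t-1}+e_k^{t-1})$. The first term is centered given the past, and $\mathbb E\langle\hat g_{t-1},e_k^{t-1}\rangle=V_k^{t-1}\ge0$. Hence
$$V_k^t\ge V_{k-1}^t+\omega\big(V_{k-1}^t+\gamma^2J_{t-1}\big).$$
Iterating in $k$ gives $J_t-\mathbb E\|x_t\|^2\ge V_K^t\ge\Gamma\gamma^2J_{t-1}$. Also,
$$\mathbb E\|x_{t+1}\|^2=(1-\gamma)^2\,\mathbb E\|x_t\|^2+\gamma^2\big(J_t-\mathbb E\|x_t\|^2\big).$$

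If $\Gamma\gamma^2>1$, then $J_t\ge(\Gamma\gamma^2)^{t-1}\|x_1\|^2$, so $\mathbb E\|x_{t+1}\|^2\ge\Gamma\gamma^4J_{t-1}\to\infty$. Otherwise $\gamma\le\Gamma^{-1/2}$. For $t\le\sqrt\Gamma/4$ we then have $\mathbb E\|x_t\|^2\ge(1-\gamma)^{2t}\|x_1\|^2\ge\frac12\|x_1\|^2$. ∎

## D Limitations

Theorem 3.1 lets the width grow with all other parameters fixed, and its code takes exponential time. With any practical $\omega$-quantizer, the argument of A.1 gives the same formula as an upper bound, with $p=1/(1+\omega)$.

The lower bound concerns one example and a fixed budget for each message. It shows that the factor $\tau+\sqrt\tau$ is optimal for tracking. It does not show that the lower-order terms of Theorem 3.2 are optimal among training algorithms, which may move bits between examples or visits. Finally, Algorithm 1 doubles the buffer storage of AQ-SGD, and we have not tested it on language models.
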